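\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\rn{\mathfrak R_n}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\av}{av}

\title{The kernels of random anti-commuting\\ real symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We choose a pair of anti-commuting $n$-by-$n$ real symmetric matrices at random, using Hausdorff measure with a radial weight. A complex Hermitian pair of even size is almost surely a direct sum of invertible $2$-by-$2$ blocks. We show that a real pair of large even size has this form only with probability $\exp(-\Theta(\sqrt n))$. For all large $n$, each of the two matrices has a kernel of dimension $\Theta(\sqrt n)$, outside an event of probability $e^{-c\sqrt n}$. For $C\sqrt n\le k\le n$, the dimension is at least $k$ with probability $\exp(-\Theta(k^3/n))$.
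\end{abstract}

\section{Introduction}

Since the work of Wigner and Dyson, real symmetric and complex Hermitian random matrices have been studied side by side; see \cite{meh}. Passing from one to the other usually changes the exponent of the eigenvalue repulsion, and leaves the algebraic form of a typical matrix alone. Is this still so for matrices that are constrained by algebraic relations? We shall show that for anti-commuting pairs it is not, and measure the failure.

We use the notion of randomness introduced by J.~McCarthy for commuting matrices \cite{mcc}, and applied to anti-commuting Hermitian pairs by J.~McCarthy and H.~McCarthy \cite{mm}. Let
\[
\rn:=\{(X,Y): X,Y \text{ real symmetric $n$-by-$n$ matrices},\ XY+YX=0\}.
\]
For $Z=(X,Y)$ put $\|Z\|_F^2=\operatorname{tr}(X^2+Y^2)$. Let $dZ$ be Hausdorff measure on $\rn$ for this norm, in the dimension of $\rn$. Let $w\ge0$ be any measurable function for which $w(\|Z\|_F)\,dZ$ has total mass one, for example a Gaussian.

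\begin{definition}
A random pair in $\rn$ is one whose law is $w(\|Z\|_F)\,dZ$.
\end{definition}

The analysis in \cite{mm} rests on the fact that, for even $n$, almost every Hermitian anti-commuting pair is unitarily equivalent to
\begin{equation}\label{eqform}
X=\bigoplus_{j=1}^{n/2}\begin{pmatrix}x_j&0\\0&-x_j\end{pmatrix},\qquad
Y=\bigoplus_{j=1}^{n/2}\begin{pmatrix}0&y_j\\y_j&0\end{pmatrix},\qquad x_j,y_j>0.
\end{equation}
The points $(x_j,y_j)$ are called the \emph{skew spectrum}, and their joint density is computed there. In particular, $X$ and $Y$ are almost surely invertible.

The matrices in \eqref{eqform} are real, so one might expect the same description to hold in $\rn$. Our main theorem says how far this is from being true.

\begin{theorem}\label{main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $(X,Y)$ be a random pair in $\rn$, and let $N$ be either $\dim\ker X$ or $\dim\ker Y$.
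\begin{enumerate}
\item[(i)] We have
\[
e^{-C\sqrt n}\ \le\ \PP(N=0)\ \le\ \PP(N\le c\sqrt n)\ \le\ e^{-c\sqrt n}.
\]
\item[(ii)] For every integer $k$ with $C\sqrt n\le k\le n$,
\[
e^{-Ck^3/n}\ \le\ \PP(N\ge k)\ \le\ e^{-ck^3/n}.
\]
\item[(iii)] If $n$ is even, the probability that $(X,Y)$ is orthogonally equivalent to a pair of the form \eqref{eqform} lies between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$.
\end{enumerate}
\end{theorem}

Thus $N$ has order $\sqrt n$, both in expectation and with high probability. We find the orders of all these quantities, but not their leading constants.

The reason for the kernel is that $\rn$ has many pieces of the same dimension, indexed by the nullities of $Y$ and $X$. Counting dimensions cannot choose between them, and we have to compare their volumes. We do this by exchanging a $2$-by-$2$ block for two $1$-by-$1$ blocks. The main step in the lower bound on $N$ is to show that the skew spectrum comes within a bounded distance of the axes in many places (Proposition \ref{hole}).

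Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\section{Random real matrices and Coulomb gases}

The closest earlier results concern a different model. They are not used in our proofs, but they explain the shape of Theorem \ref{main}. Let $N_\R$ be the number of real eigenvalues of an $n$-by-$n$ matrix with independent standard real Gaussian entries. The first statement below is due to Edelman, Kostlan and Shub \cite{eks}, and the second to Kanzieper, Poplavskyi, Timm, Tribe and Zaboronski \cite{kpttz}.

\begin{theorem}
As $n\to\infty$, we have $\E N_\R\sim\sqrt{2n/\pi}$. Along even $n$,
\[
\log\PP(N_\R=0)\sim-\frac{\zeta(3/2)}{\sqrt{2\pi}}\sqrt n .
\]
\end{theorem}

Deviations of $N_\R$ between the scales $\sqrt n$ and $n$ are studied by Byun, Jalowy, Lee and Schehr \cite{bjls}. The eigenvalues in this model form a Pfaffian point process. We know of no such structure for $\rn$. As we shall see, its skew spectrum is a planar Coulomb gas with repulsion exponent $1$, which interacts with its mirror images and with a random number of charges on the axes.

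We therefore need methods that do not depend on exact formulas. For the usual Coulomb gas, Armstrong and Serfaty \cite{as} proved local laws in the bulk down to the microscopic scale. Thoma \cite[Thm.~2]{th} proved upper bounds on correlation functions that allow any superharmonic perturbation of the energy, and so allow mirror images and extra charges. Lemma \ref{dens} is a form of his bound, and our proof uses his idea of averaging a particle over an annulus. We also need a \emph{lower} bound on the density that is valid next to the mirrors and among the extra charges. We prove this directly.

\section{Generic elements in $\rn$}

Write $\sigma=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\sigma'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. We identify $(x,y)$ with $z=x+\iota y$, where $\iota=\sqrt{-1}$. Let $\Gamma$ be the group of the four maps $z\mapsto\pm z,\pm\bar z$.

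Let $(X,Y)\in\rn$. Both $X^2$ and $Y^2$ commute with $X$ and $Y$. Consider a joint eigenspace on which $X^2=x^2$ and $Y^2=y^2$. If $x,y>0$, take an orthonormal basis $\{e_i\}$ of the part on which $X=x$. The planes spanned by $e_i$ and $Ye_i/y$ split the space into copies of $(x\sigma,y\sigma')$. If $xy=0$, one matrix vanishes on the space and we diagonalize the other. So $(X,Y)$ is orthogonally equivalent to
\[
D(z,a,b):=\bigoplus_{j=1}^q(x_j\sigma,y_j\sigma')\ \oplus\ \bigoplus_{k=1}^m(a_k,0)\ \oplus\ \bigoplus_{l=1}^r(0,b_l),
\]
where $2q+m+r=n$. This is the symmetric counterpart of the description of the anti-commuting variety by Chen and Wang \cite{cw}. Hence $\rn$ is the union of the images of the smooth maps
\[
G:O(n)\times\C^q\times\R^m\times\R^r\to\rn,\qquad (U,z,a,b)\mapsto UD(z,a,b)U^t.
\]
Every one of the domains has dimension $n(n+1)/2$.

Call $(z,a,b)$ \emph{generic} if the numbers $|x_j|,|a_k|$ are distinct and non-zero, and so are the numbers $|y_j|,|b_l|$. We then say that $G(U,z,a,b)$ is generic of \emph{type} $(m,r)$. The type is determined by the pair, since
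\[
\dim\ker Y=m,\qquad \dim\ker X=r.
\]
A generic pair determines $(z,a,b)$ up to reordering each list and applying an element of $\Gamma$ to each $z_j$. An orthogonal matrix that commutes with $D(z,a,b)$ is $\pm1$ on each block. So a generic pair has exactly
\begin{equation}\label{fibre}
4^q\,q!\,m!\,r!\,2^{q+m+r}=2^{n+q}\,q!\,m!\,r!
\end{equation}
preimages under $G$.

We shall see that the Jacobian of $G$ is non-zero at generic parameters. Therefore \emph{every type has dimension $n(n+1)/2$}. The non-generic parameters form a null set, and so their image is null for $dZ$. In the Hermitian case the signs on the blocks become a torus of dimension $q+m+r$. The dimension is then $n^2+q$, which is why only one type appears in \cite{mm}.

\section{Distribution of the skew spectrum}

Let $\Delta$ be the Vandermonde determinant, and put
\[
Q_\xi(u)=\prod_{\gamma\in\Gamma}(u-\gamma\xi)=(u^2-\xi^2)(u^2-\bar\xi^2),\qquad
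H_{a,b}(u)=u\prod_k(u^2-a_k^2)\prod_l(u^2+b_l^2).
\]
Note that $|Q_\xi(u)|=|Q_u(\xi)|$. For lists $z,a,b$ of any lengths, define
\[
J(z,a,b)=|\Delta(a)\Delta(b)|\,\prod_{k,l}\sqrt{a_k^2+b_l^2}\ \prod_j|H_{a,b}(z_j)|\ \prod_{i<j}|Q_{z_i}(z_j)|.
\]

\begin{theorem}\label{density}
Let $Z$ be a random pair in $\rn$, and choose $(z,a,b)$ uniformly among the parameters that represent it. On the disjoint union of the spaces $\C^q\times\R^m\times\R^r$ with $2q+m+r=n$, the density of $(z,a,b)$ is
\[
C_n\,\frac{2^q}{q!\,m!\,r!}\ w\Big(\sqrt{2|z|^2+|a|^2+|b|^2}\Big)\,J(z,a,b),
\]
where $C_n$ does not depend on the type.
\end{theorem}

\begin{proof}
By invariance it is enough to find the Jacobian of $G$ at $U=I$. For $S$ skew-symmetric,
\[
dG(S,\dot z,\dot a,\dot b)=([S,X],[S,Y])+D(\dot z,\dot a,\dot b).
\]
The two summands are orthogonal, because the components of $D(\dot z,\dot a,\dot b)$ commute with $X$ and $Y$ respectively. Different blocks of $S$ also have orthogonal images.

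The directions $\dot x_j$ and $\dot y_j$ are stretched by $\sqrt2$, and $\dot a_k$ and $\dot b_l$ by $1$. The rotation inside the $j$-th $2$-by-$2$ block is stretched by $2|z_j|$. Together these contribute $\prod_j4|z_j|$.

On the part $T$ of $S$ that joins two blocks $(X_1,Y_1)$ and $(X_2,Y_2)$, the derivative is $T\mapsto(TX_2-X_1T,\,TY_2-Y_1T)$. Its Gram operator is
\[
(X_1\otimes I-I\otimes X_2)^2+(Y_1\otimes I-I\otimes Y_2)^2,
\]
and the contribution is the square root of the determinant. For the blocks $z_i$ and $z_j$ the operator is
\[
|z_i|^2+|z_j|^2-2x_ix_j\,\sigma\otimes\sigma-2y_iy_j\,\sigma'\otimes\sigma'.
\]
The two tensor products commute, and each pair of signs occurs once as a joint eigenvalue. So the eigenvalues are $|z_j-\gamma z_i|^2$ for $\gamma\in\Gamma$, and we get $|Q_{z_i}(z_j)|$. For $z_j$ and $a_k$ the eigenvalues are $|z_j\pm a_k|^2$, and for $z_j$ and $b_l$ they are $|z_j\pm\iota b_l|^2$. Two $1$-by-$1$ blocks contribute their distance in $\R^2$.

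Thus the Jacobian is $4^qJ$. Apply the area formula, divide by \eqref{fibre}, and integrate over $O(n)$.
\end{proof}

Let $p(m,r)$ be the probability of type $(m,r)$; by symmetry $p(m,r)=p(r,m)$. For every type, $J$ is homogeneous of degree $n(n-1)/2$ in $n$ real variables. Polar coordinates show that $p(m,r)$ does not depend on $w$. For example, when $n=2$,
\[
p(0,0):p(1,1):p(2,0):p(0,2)\ =\ \pi:\sqrt2\,\pi:2:2 .
\]
We may therefore take $w$ to be Gaussian. Put
\[
W(z,a,b)=e^{-|z|^2-|a|^2/2-|b|^2/2}J(z,a,b),\qquad
V(m,r)=\frac{2^q}{q!\,m!\,r!}\int W\,dz\,da\,db .
\]
Then $p(m,r)$ is proportional to $V(m,r)$. We write $\PP_{m,r}$ for the law conditioned on the type, whose density is proportional to $W$.

\begin{lemma}\label{confine}
There is an absolute constant $K\ge1$ such that, for every type, all $|a_k|$ and $|b_l|$ are at most $K\sqrt n$ with $\PP_{m,r}$-probability at least $1/2$.
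\end{lemma}

\begin{proof}
Given the other variables, the density of $a_k$ or $b_l$ is proportional to $e^{-u^2/2}\prod_{i=1}^{n-1}|u-\xi_i|$ for some $\xi_i\in\C$. Let $\ell=\sqrt n$. The mean of $\log|u-\xi|$ over $[-\ell,\ell]$ is at least $\log((\ell+|\xi|)/9)$. Indeed, this holds pointwise if $|\xi|\ge2\ell$, and the mean is always at least $\log\ell-1$. By Jensen's inequality, the normalizing integral is at least $2\ell e^{-n/2}\prod_i((\ell+|\xi_i|)/9)$.

For $|u|\ge\ell$ we have $|u-\xi|\le(|u|/\ell)(\ell+|\xi|)$. So the probability that $|u|>K\ell$ is at most
\[
\int_K^\infty(9s)^ne^{-n(s^2-1)/2}\,ds .
\]
If $K$ is large, this is less than $1/(2n)$ for all $n$.
\end{proof}

We fix this $K$, and write $L=K\sqrt n$.

\section{Crowding and holes in the skew spectrum}

Let $H$ be a monic polynomial such that $|H|$ is $\Gamma$-invariant. In this section $z_1,\dots,z_q\in\C$ have joint density proportional to
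\begin{equation}\label{gas}
\prod_j|H(z_j)|e^{-|z_j|^2}\prod_{i<j}|Q_{z_i}(z_j)| .
\end{equation}
When $H=H_{a,b}$, this is the law of $z$ given $a$ and $b$. No constant will depend on $q$ or $H$. We write $B(t,R)$ for an open disk, and $\av_E$ for the mean over a disk or segment $E$.

Given the other points, $z_j$ has density $F_j/\int F_j$, where
\[
F_j(u)=\Big|H(u)\prod_{i\ne j}Q_{z_i}(u)\Big|\,e^{-|u|^2}.
\]
This function is $\Gamma$-invariant. Let $\rho_k$ be the $k$-point correlation function, that is, $q!/(q-k)!$ times the marginal density of $(z_1,\dots,z_k)$. Then
\begin{equation}\label{rho}
\rho_1(u)=\sum_j\E\,\frac{F_j(u)}{\int F_j}.
\end{equation}
If $R\ge1$ and $F_j$ has at least $\nu$ zeros in $B(u,R)$, counted with multiplicity, then
\begin{equation}\label{submean}
F_j(u)\le2^{-\nu}e^{9R^2}\int_{B(u,3R)}F_j .
\end{equation}
To see this, write $F_j(v)=|f(v)|e^{-|v-u|^2}$ with $f$ entire. By Jensen's formula, $|f(u)|$ is at most $2^{-\nu}$ times the mean of $|f|$ on any circle about $u$ of radius at least $2R$. Now average over the annulus with radii $2R$ and $3R$.

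\begin{lemma}\label{dens}
If $R\ge1$ and $H$ has at least $\nu\ge0$ zeros in $B(u,R)$, then $\rho_1(u)\le2^{-\nu}e^{CR^2}$. In particular $\rho_1\le C$.
\end{lemma}

\begin{proof}
Let $S=\sup_t\int_{B(t,1)}\rho_1$, which is at most $q$. Fix a positive integer $h$, and call $z_j$ crowded if $B(z_j,2)$ contains at least $h$ of the other points. A unit disk contains at most $h$ points that are not crowded. By \eqref{submean} with $R=2$, and \eqref{rho}, the expected number of crowded points in $B(t,1)$ is at most
\[
\pi2^{-h}e^{36}\int_{B(t,7)}\rho_1\le C2^{-h}S.
\]
So $S\le h+C2^{-h}S$. Choosing $h$ with $C2^{-h}\le1/2$ gives $S\le2h$. The lemma follows from another use of \eqref{submean} and \eqref{rho}.
\end{proof}

\begin{lemma}\label{line}
If $1\le k\le\min(q,n)$ and $u_1,\dots,u_k\in[0,L]$, then
$\rho_k(u_1,\dots,u_k)\le C^ke^{-ck^3/n}$.
\end{lemma}

\begin{proof}
Fixing one point of \eqref{gas} at $u$ replaces $(q,H)$ by $(q-1,HQ_u)$. So $\rho_k$ is a product of $k$ one-point functions. The $i$-th is evaluated at $u_i$, and belongs to a polynomial divisible by $Q_{u_1}\cdots Q_{u_{i-1}}$. By Lemma \ref{dens}, for every $R\ge1$,
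\[
\rho_k(u_1,\dots,u_k)\le e^{CkR^2}\,2^{-\#\{i<j\,:\,|u_i-u_j|<R\}}.
\]
If $R\le L$, cover $[0,L]$ by at most $2L/R$ disjoint half-open intervals of length $R$. By Cauchy--Schwarz, the number of pairs in the exponent is at least $k^2R/(4L)-k/2$. Take $R=\theta k/L$, where $\theta$ is a small absolute constant. Then $R\le L$, and we get the result provided $R\ge1$. If $\theta k/L<1$, then $k^3/n\le Ck$, and we take $R=1$ instead.
\end{proof}

The next lemma says that a point is unlikely to be near a place where its conditional density is much larger. The ratios $F_j/F_j(z_j)$ are weighted Lagrange polynomials in absolute value; Ameur \cite{am} used such polynomials in a similar way.

\begin{lemma}\label{stable}
Let $t\in\C$, $R\ge1$ and $A>0$. The probability that there are $j$ and $\gamma\in\Gamma$ with
\[
\gamma z_j\in B(t,R)\quad\text{and}\quad\sup_{B(t,10R)}F_j\ge A\,F_j(z_j)
\]
is at most $CR^4/A$.
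\end{lemma}

\begin{proof}
Fix $j$ and the other points. The two conditions confine $z_j$ to a set of area at most $4\pi R^2$. By \eqref{submean}, on this set $F_j\le A^{-1}e^9\int_{B(t,13R)}F_j$. Summing over $j$ and using \eqref{rho}, the probability is at most $CR^2A^{-1}\int_{B(t,13R)}\rho_1$. Apply Lemma \ref{dens}.
\end{proof}

We can now rule out holes. We shall show that some point would gain a great deal by moving to the center of a large hole, which Lemma \ref{stable} makes unlikely. The point is found with a barrier and the minimum principle, an idea borrowed from the non-degeneracy estimate for the obstacle problem \cite{caf}.

\begin{proposition}\label{hole}
There are absolute constants $0<\eps\le1\le R_0$ such that the following holds. Suppose that $4q+\deg H\ge2n$, that the zeros of $H$ have modulus at most $L$, and that $|t|\le\sqrt n/4$. Suppose also that
\begin{equation}\label{few}
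\text{$H$ has at most $\eps s^2$ zeros in $B(t,s)$, for every $s>0$.}
\end{equation}
Then for each $R\ge R_0$, with probability at least $1/2$ there are $j$ and $\gamma\in\Gamma$ with
\begin{equation}\label{good}
\gamma z_j\in B(t,R)\quad\text{and}\quad\sup_{B(t,10R)}F_j\le e^{R^2}F_j(z_j).
\end{equation}
\end{proposition}

\begin{proof}
Let $P=H\prod_jQ_{z_j}$. By \eqref{few}, $H(t)\ne0$. So almost surely $P(t)\neq0$ and every $F_j(z_j)$ is positive, and we assume this.

\emph{Step 1: the barrier.} Let
\[
\phi(u)=\frac n2\log\Big(1+\frac{|u-\tau|^2}n\Big).
\]
Its gradient is $(u-\tau)/(1+|u-\tau|^2/n)$. As $|2t|\le\sqrt n/2$, we can choose $\tau$ with $|t-\tau|\le\sqrt n$ so that the gradient at $t$ is $2t$. The Hessian of $\phi$ is at most the identity, so
\begin{equation}\label{barrier}
|u|^2-\phi(u)\ge|t|^2-\phi(t)+\tfrac12|u-t|^2 .
\end{equation}
The Laplacian of $\phi$ is $2(1+|u-\tau|^2/n)^{-2}$. It is positive everywhere, and at least $c$ on $B(t,3L)$.

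\emph{Step 2: finding a point.} Let $\omega$ be uniformly distributed in $B(0,1/10)$, and define
\[
v(u)=\E_\omega\log\big|P\big(t+(1+\omega)(u-t)\big)\big| .
\]
Then $v(t)=\log|P(t)|$, and for $u\ne t$ the value $v(u)$ is the mean of $\log|P|$ on $B(u,|u-t|/10)$. Since $\E_\omega\log|1+\omega|=0$,
\[
v(u)=\sum_{P(\xi)=0}\int\log|u-u'|\,d\mu_\xi(u'),
\]
where $\mu_\xi$ is the law of $t+(\xi-t)/(1+\omega)$. This measure has density at most $50|\xi-t|^{-2}$, and is supported on the compact set $\{u:|\xi-u|\le|u-t|/10\}$. In particular $v$ is continuous.

By \eqref{few}, the sum of the $\mu_\xi$ over the zeros of $H$ has density at most $C\eps$. It is supported in $B(t,2L)$. We fix $\eps$ so small that $2\pi$ times this density is everywhere at most half the Laplacian of $\phi$.

As $\deg P\ge2n$, the function $v-\phi$ tends to $+\infty$ at infinity. Let $u_*$ be a point where it attains its minimum, and put $d=|u_*-t|$. Outside the supports of the measures $\mu_{\gamma z_j}$, the function $v-\phi$ is strictly superharmonic, and has no local minimum. So there is a point $\zeta=\gamma z_j$ with
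\[
|\zeta-u_*|\le d/10 .
\]
Since $\zeta\ne t$, we have $d>0$.

\emph{Step 3: the gain from moving it.} Let $B=B(u_*,d/10)$. From $(v-\phi)(t)\ge(v-\phi)(u_*)$ and \eqref{barrier},
\[
\log|P(t)|-|t|^2\ \ge\ v(u_*)-|u_*|^2+\tfrac12d^2\ \ge\ \av_B\big(\log|P(u)|-|u|^2\big)+\tfrac12d^2 .
\]
For any $\xi$, the mean $\av_B\log|u-\xi|$ is at least $\log|u_*-\xi|$, and at least $\log(d/10)-\frac12$. As $|t-\xi|\le d+|u_*-\xi|$ and $10\sqrt e+1<e^3$, it follows that $\log|t-\xi|\le\av_B\log|u-\xi|+3$. Removing the four linear factors of $Q_{z_j}$ from $P$, we obtain
\begin{equation}\label{gain}
\log F_j(t)\ge\av_B\log F_j+\tfrac12d^2-12 .
\end{equation}

Let $M=\log\big(\sup_{B(t,2d)}F_j/F_j(\zeta)\big)$. The function
\begin{equation}\label{eqh}
h(u)=\log F_j(u)-\log F_j(\zeta)+|u-\zeta|^2
\end{equation}
is subharmonic and vanishes at $\zeta$. On the disk $B'=B(\zeta,d/5)$, which contains $B$, it is at most $M':=M+d^2/25$. Hence
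\[
\av_B(M'-h)\le4\av_{B'}(M'-h)\le4M' .
\]
This gives $\av_B\log F_j\ge\log F_j(\zeta)-3M-4d^2/25$. Since $\log F_j(t)\le\log F_j(\zeta)+M$, inequality \eqref{gain} yields
\begin{equation}\label{bigM}
M\ge d^2/12-3 .
\end{equation}

\emph{Step 4: conclusion.} Suppose that no point $\gamma z_j$ lies in $B(t,R)$. Then $s/2\le|\zeta-t|<s$ for some $s=2^iR$ with $i\ge1$, and so $s/2.2\le d\le s/0.9$. By \eqref{bigM}, the event of Lemma \ref{stable} occurs with radius $s$ and $A=e^{s^2/60-3}$. Using that lemma once more with radius $R$ and $A=e^{R^2}$, we see that \eqref{good} fails for all $j,\gamma$ with probability at most
\[
C\sum_{i\ge1}(2^iR)^4e^{-4^iR^2/60}+CR^4e^{-R^2}.
\]
This is at most $1/2$ when $R$ is large.
\end{proof}

\begin{lemma}\label{segment}
Let $x\in\R$, $t=x+\iota R$ and $I=[x-R,x+R]$. If \eqref{good} holds, then
\[
\av_I\log F_j\ge\log F_j(z_j)-CR^2 .
\]
\end{lemma}

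\begin{proof}
Let $\zeta=\gamma z_j$, and define $h$ by \eqref{eqh}. On $B(\zeta,9R)$ the function $f=82R^2-h$ is non-negative and superharmonic, and $f(\zeta)=82R^2$. Also $I\subset B(\zeta,3R)$. It is enough to show that $\av_If\le Cf(\zeta)$.

Translate and rescale so that $\zeta=0$ and $R=1$. By the Poisson--Jensen formula, $f$ is a non-negative harmonic function plus a sum of Green's functions $\mathcal G(\cdot,\xi)$ of $B(0,9)$. For the harmonic part, and for the terms with $|\xi|\ge4$, use Harnack's inequality in $B(0,4)$. If $|\xi|<4$, then $\mathcal G(0,\xi)\ge\log(9/4)$, while $\mathcal G(u,\xi)\le\log(18/|u-\xi|)$ has bounded mean on $I$.
\end{proof}

\section{Exchanging blocks}

When $y=0$, the block $(x\sigma,y\sigma')$ splits into $(x,0)$ and $(-x,0)$. We use this to compare neighboring types, first by splitting blocks and then by joining them.

\begin{proposition}\label{split}
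There is an absolute constant $\delta>0$ such that, for all large $n$ and every type with $m+r\le\delta n$,
\[
p(m+2,r)\ \ge\ \frac{c\sqrt n}{m+2}\,e^{-Cm^2/n}\,p(m,r).
\]
\end{proposition}

\begin{proof}
Let $R=R_0+\Lambda m/\sqrt n$, where $\Lambda$ is a constant to be chosen. Throughout the proof $x$ ranges over $[\sqrt n/10,\sqrt n/5]$. Put $t_x=x+\iota R$ and $I_x=[x-R,x+R]$. Call $x$ \emph{sparse} for $a=(a_1,\dots,a_m)$ if
\[
\#\{k:\ \big||a_k|-x\big|\le s\}\le\eps Rs/2\qquad\text{for all }s>0 .
\]
By the Hardy--Littlewood weak type inequality, the points that are not sparse form a set of length at most $Cm/(\eps R)$. Fix $\Lambda$ so that this is at most $\sqrt n/20$. Then fix $\delta$ so small that, for large $n$,
\[
R\le\sqrt n/20\qquad\text{and}\qquad 2\delta n+1\le\eps n/200 .
\]
In particular $q\ge1$, $|t_x|\le\sqrt n/4$ and $I_x\subset(0,\infty)$.

If $x$ is sparse, then $H_{a,b}$ satisfies \eqref{few} at $t_x$. Indeed, $B(t_x,s)$ contains none of the zeros $|a_k|$ when $s\le R$, and at most $\eps s^2/2$ of them when $s>R$. There are at most $2\delta n+1$ other zeros, and they are at distance at least $\sqrt n/10$ from $t_x$. Moreover $4q+\deg H_{a,b}=2n+1$.

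Let $E_x$ be the event that $x$ is sparse for $a$, that $z_q\in B(t_x,R)$, and that the conclusion of Lemma \ref{segment} holds for $j=q$ and $I=I_x$. We apply Proposition \ref{hole} conditionally on $(a,b)$, on the event of Lemma \ref{confine}. All $4q$ choices of $(j,\gamma)$ are equally likely to satisfy \eqref{good}, so
\begin{equation}\label{supply}
4q\int\PP_{m,r}(E_x)\,dx\ \ge\ \frac12\cdot\frac{\sqrt n}{20}\cdot\frac12=\frac{\sqrt n}{80}.
\end{equation}

Let $z'=(z_1,\dots,z_{q-1})$, and for real $u$ put
\[
g(u)=e^{-u^2/2}\prod_{j<q}|u^2-z_j^2|\prod_k|u-a_k|\prod_l\sqrt{u^2+b_l^2}.
\]
For $u,v>0$ we have the three identities
\begin{align*}
W(z,a,b)&=W(z',a,b)\,F_q(z_q),\\
W(z',(a,u,-v),b)&=W(z',a,b)\,(u+v)g(u)g(-v),\\
F_q(u)&=u\,g(u)g(-u).
\end{align*}
Since $u+v\ge2\sqrt{uv}$, Jensen's inequality gives
\[
\int_{I_x}\!\int_{I_x}(u+v)g(u)g(-v)\,du\,dv\ \ge\ 8R^2\exp\big(\av_{I_x}\log F_q\big).
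\]
On $E_x$ the point $z_q$ lies in a disk of area $\pi R^2$, and $F_q(z_q)\le e^{CR^2}\exp(\av_{I_x}\log F_q)$. So for fixed $z',a,b$,
\[
\int 1_{E_x}W(z,a,b)\,dz_q\ \le\ e^{CR^2}\,1_{\{x\text{ sparse for }a\}}\int_{I_x}\!\int_{I_x}W(z',(a,u,-v),b)\,du\,dv .
\]
Integrate over the remaining variables and use \eqref{supply}. This gives
\begin{equation}\label{compare}
\frac{\sqrt n}{80}\,V(m,r)\ \le\ 8e^{CR^2}\,V(m+2,r)\,(m+2)(m+1)\int\PP_{m+2,r}(E_x')\,dx ,
\end{equation}
where $E'_x$ is the event that $x$ is sparse for $(a_1,\dots,a_m)$ and that $a_{m+1}$ and $-a_{m+2}$ lie in $I_x$.

Let $N_x$ be the number of $k\le m+2$ with $|a_k|\in I_x$. On $E_x'$ we have $N_x\le R^2+2$. As the $a_k$ are exchangeable,
\[
(m+2)(m+1)\,\PP_{m+2,r}(E_x')\le\E_{m+2,r}\big[N_x^2\,1_{\{N_x\le R^2+2\}}\big]\le(R^2+2)\,\E_{m+2,r}N_x .
\]
Finally, $\int N_x\,dx\le2R(m+2)$ and $R^2\le C+Cm^2/n$. Substituting in \eqref{compare} proves the proposition.
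\end{proof}

We cannot simply reverse this argument, since the $a_k$ need not occur in nearly opposite pairs. Instead we sum over their signs, using an identity of Bornemann and La Croix \cite[(2.7)]{blc}. For $0<\alpha_1<\dots<\alpha_m$,
\begin{equation}\label{signs}
\sum_{s\in\{\pm1\}^m}|\Delta(s_1\alpha_1,\dots,s_m\alpha_m)|
=2^m\,\Delta(\alpha_1^2,\alpha_3^2,\dots)\,\Delta(\alpha_2^2,\alpha_4^2,\dots)\prod_{i\text{ even}}\alpha_i .
\end{equation}

\begin{proposition}\label{join}
Let $(m,r)$ be a type, with $m=2k+\eta$, where $k\ge1$ and $\eta\in\{0,1\}$. Then
\[
p(m,r)\ \le\ \frac{(C\sqrt n)^{2k}}{(2k)!}\,e^{-ck^3/n}\,p(\eta,r).
\]
If $n$ is even, then also $p(1,1)\le Cn\,p(0,0)$.
\end{proposition}

\begin{proof}
Now let $g$ be the even function
\[
g(u)=e^{-u^2/2}\prod_{j\le q}|u^2-z_j^2|\prod_l\sqrt{u^2+b_l^2},
\]
so that $W(z,a,b)=W(z,\emptyset,b)\,|\Delta(a)|\prod_ig(a_i)$. Let $\alpha_1<\dots<\alpha_m$ be the ordered absolute values of the $a_i$. For $i\le k$ put $u_i=\alpha_{2i-1}$ and $v_i=\alpha_{2i}$, and write $u^2,v^2$ for the lists of their squares. By Lemma \ref{confine} and \eqref{signs},
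\begin{equation}\label{start}
V(m,r)\le\frac{2^{q+m+1}}{q!\,r!}\int_{0<\alpha_1<\dots<\alpha_m<L}\ \iint\Phi\ dz\,db\,d\alpha ,
\end{equation}
where
\[
\Phi=W(z,\emptyset,b)\,\Delta(u^2)\Delta(v^2)\prod_{i\le m}g(\alpha_i)\prod_{i\le k}v_i(\alpha_m^2-u_i^2)^\eta .
\]

Let $a^\circ$ be the list $(\alpha_m)$ if $\eta=1$, and the empty list if $\eta=0$. Regard the $u_i$ as the parameters of $k$ further $2$-by-$2$ blocks. The resulting weight is
\[
W_u:=W((u,z),a^\circ,b)=W(z,\emptyset,b)\,g(\alpha_m)^\eta\,\Delta(u^2)^2\prod_{i\le k}u_i\,g(u_i)^2(\alpha_m^2-u_i^2)^\eta .
\]
Define $W_v$ in the same way. Then
\begin{equation}\label{telescope}
\frac{\Phi}{\sqrt{W_uW_v}}=\prod_{i\le k}\Big(\frac{v_i}{u_i}\Big)^{1/2}\Big(\frac{\alpha_m^2-u_i^2}{\alpha_m^2-v_i^2}\Big)^{\eta/2}
\le\Big(\frac L{\alpha_1}\Big)^{1/2}\Big(\frac L{\alpha_m-\alpha_{2k}}\Big)^{\eta/2},
\end{equation}
because $v_i<u_{i+1}$ makes both products telescope. (Factors with exponent zero are omitted.) For fixed $a^\circ$, the integral of the right-hand side over $\alpha_1<\dots<\alpha_{2k}$ is at most
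\[
(2L)^2\frac{L^{2k-2}}{(2k-2)!}\le\frac{(4L)^{2k}}{(2k)!}.
\]

Let $\rho_k$ be the correlation function of \eqref{gas} with $q+k$ points and $H=H_{a^\circ,b}$. By Cauchy--Schwarz,
\[
\int_{\C^q}\sqrt{W_uW_v}\,dz\le\frac{q!}{(q+k)!}\sqrt{\rho_k(u)\rho_k(v)}\int_{\C^{q+k}}W(\tilde z,a^\circ,b)\,d\tilde z .
\]
Bound $\rho_k$ by Lemma \ref{line}, and substitute this and \eqref{telescope} in \eqref{start}. We get
\[
V(m,r)\le2^{m+1-k}\,\frac{(4L)^{2k}}{(2k)!}\,C^ke^{-ck^3/n}\,V(\eta,r),
\]
which is the first assertion.

For type $(1,1)$ we have $q=n/2-1$ and
\[
W(z,a,b)=\Big(\frac{a^2+b^2}{|ab|}\ W((a,z),\emptyset,\emptyset)\ W((\iota b,z),\emptyset,\emptyset)\Big)^{1/2}.
\]
Lemma \ref{confine}, Cauchy--Schwarz and the bound $\rho_1\le C$ now give
\[
V(1,1)\le C\,V(0,0)\int_{-L}^L\int_{-L}^L\Big(\frac{a^2+b^2}{|ab|}\Big)^{1/2}da\,db\le Cn\,V(0,0).\qedhere
\]
\end{proof}

\section{The dimension of the kernel}

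For kernels of dimension proportional to $n$, a rough estimate is enough.

\begin{lemma}\label{rough}
We have $p(n,0)\ge e^{-Cn^2}$.
\end{lemma}

\begin{proof}
Use Theorem \ref{density} with the weight $e^{-n\|Z\|_F^2/2}$. The function $J$ is a product of the numbers $|z_j|$ and of distances between the points $\gamma z_j$, $a_k$ and $\iota b_l$. Each variable occurs in at most $2n$ factors. As $|\xi-\xi'|\le(1+|\xi|)(1+|\xi'|)$, the unnormalized mass of each type is at most $e^{Cn^2}$. There are at most $(n+1)^2$ types.

For type $(n,0)$, restrict $a_k$ to $[(k-1)/n,(k-\frac12)/n]$. Then
\[
|\Delta(a)|\ge\prod_{k=0}^{n-1}\frac{k!}{(2n)^k}\ge e^{-2n^2},
\]
so the unnormalized mass of this type is at least $e^{-Cn^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By symmetry we may take $N=\dim\ker Y$, which is the first coordinate of the type. We assume that $n$ is large.

\emph{Upper bound in (ii).} Sum Proposition \ref{join} over $r$. If $C_1\ge1$ is a large constant and $m\ge C_1\sqrt n$, we get $\PP(N=m)\le2^{-m}e^{-cm^3/n}$. Summing over $m\ge k$ gives the bound for $k\ge C_1\sqrt n$. In particular,
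\begin{equation}\label{typical}
\sum_{\max(m,r)\ge C_1\sqrt n}p(m,r)\le2e^{-c\sqrt n}.
\end{equation}

\emph{Upper bounds in (i) and (iii).} By Proposition \ref{split}, there is a constant $\theta>0$ such that $p(m+2,r)\ge2p(m,r)$ whenever $m\le2\theta\sqrt n$ and $r<C_1\sqrt n$. Let $h=\lfloor\theta\sqrt n/2\rfloor$. For $m\le\theta\sqrt n$ and $r<C_1\sqrt n$, it follows that
\[
p(m,r)\le2^{-h}p(m+2h,r).
\]
Summing, and using \eqref{typical}, we get $\PP(N\le\theta\sqrt n)\le2^{-h}+2e^{-c\sqrt n}$. A pair of the form \eqref{eqform} has $N=0$, so this covers (iii) too.

\emph{Lower bounds in (i) and (iii).} Apply Proposition \ref{join} in $m$, and then, by symmetry, in $r$. Since $\sum_{k\ge0}(C\sqrt n)^{2k}/(2k)!\le e^{C\sqrt n}$,
\[
1\le e^{2C\sqrt n}\sum_{m,r\le1}p(m,r).
\]
If $n$ is odd, the last sum is $2p(0,1)$. If $n$ is even, it is $p(0,0)+p(1,1)\le Cn\,p(0,0)$, and $p(0,0)$ is the probability in (iii). Both lower bounds follow.

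\emph{Lower bound in (ii).} If $k>\delta n/2$, use Lemma \ref{rough}. So let $C_1\sqrt n\le k\le\delta n/2$. Start from a type with $m,r<C_1\sqrt n$, and apply Proposition \ref{split} repeatedly until the first coordinate reaches $m'\in\{k,k+1\}$. This takes at most $k$ steps. As $k\ge\sqrt n$, the factor at each step is at least $e^{-Ck^2/n}$. Hence
\[
p(m,r)\le e^{Ck^3/n}p(m',r).
\]
By \eqref{typical} the starting types have total probability at least $1/2$, and there are at most $k$ starting values of $m$. Therefore $1/2\le k\,e^{Ck^3/n}\,\PP(N\ge k)$. Since $\log(2k)\le k\le k^3/n$, this completes the proof.
\end{proof}

Each exchange of blocks loses a constant factor, so our method cannot give leading constants. The comparison with real eigenvalues in Section 2 suggests the following.

\begin{question}
Let $N$ be as in Theorem \ref{main}.
\begin{enumerate}
\item Does $N/\sqrt n$ converge in probability to a constant? If so, what is the constant?
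\item Is the variance of $N$ of order $\sqrt n$, and are the fluctuations Gaussian?
\item Does $n^{-1/2}\log p(0,0)$ converge as $n\to\infty$ through even values?
\end{enumerate}
\end{question}

\end{document}
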